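# Error-Free Collision Counting: One Miss Suffices for Bounded Doubling Spaces

Claude

*Autonomous unpublished manuscript*

**SUMMARY** AdaLSH maps the directions of objects to $m$ lines and accepts an object when it falls inside the query's window on at least half of them. This test is correct only with some probability. We ask when nonlinear, data-dependent hash functions can make such a test correct for all pairs and all window sizes, up to a fixed factor in the distance. For bounded metric spaces, we prove that this is possible exactly when the space is doubling. In doubling dimension $k\ge1$, it suffices to use $\lfloor 3k\rfloor+4$ lines and to forgive one missed collision. Hence Assouad's embedding theorem holds without snowflaking if the largest coordinate difference is replaced by the second largest. For bounded subsets of $L_1$ or of Hilbert space, the majority test attains factor $1+\varepsilon$ with $O(\varepsilon^{-2}k\log(2k/\varepsilon))$ lines. If the directions of a dataset have doubling dimension $k$, then $O(\varepsilon^{-4}k\log(2k/\varepsilon))$ lines support exact maximum inner product search for every query, verifying only nearly optimal objects. These are existence results, and no running time is claimed.

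**key words:** collision counting, locality sensitive hashing, maximum inner product search, doubling dimension, metric embedding

## 1. Introduction and Related Work

Collision counting [2], [3] is a standard way to search high-dimensional data. Objects are mapped to $m$ lines, a window is placed around the query on each line, and an object becomes a candidate once it lies in enough windows. Lu and Kudo [1] applied this technique to maximum inner product search (MIPS). Their method, AdaLSH, indexes only the directions of objects and extends the windows in proportion to the distance it wants to reach. One index thus serves all distances and supports exact search, except with a given error rate.

This raises a question about the test itself. *On which data can a bounded number of lines make the collision test correct for all pairs and all window sizes?* We allow arbitrary hash functions, but the window must remain proportional to the distance.

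If a collision is demanded on every line, the question asks for a bi-Lipschitz embedding into $\mathbb R^m$. The data must then be doubling, that is, each ball must be coverable by $2^k$ balls of half the radius for some $k$. This condition is not sufficient [4], [5]. Lang and Plaut [6] asked whether it suffices for subsets of Hilbert space, and a recent preprint [7] gives a compact counterexample. The closest positive results fall into two classes.

(1) Methods that alter the metric. Assouad [8] embedded the *snowflake* of any doubling space, in which distances are raised to a power $a<1$. For fixed $a$, $O(k)$ coordinates suffice [9] (see also [10]). Snowflake embeddings with distortion $1+\varepsilon$ are known for subsets of $\ell_2$ [11], [12], for subsets of $\ell_p$ with $1\le p\le2$ [13], and into $\ell_\infty$ [14]. Fukano [15] obtains a logarithmic loss in place of a power loss. A snowflake embedding gives an error-free test if the window may be a power of the distance. None of these methods preserves the distance itself up to a constant factor.

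(2) Methods that keep the metric. Indyk [16] estimates all $\ell_1$ distances in a finite set $X$ by medians of Cauchy projections, but the number of projections grows with $\log|X|$. Indyk and Naor [17] and Emiris et al. [18] obtain bounds in terms of $k$, but they preserve only the nearest neighbor of a fixed query, with some probability.

We show that collision counting avoids both limitations. A comparison is given in Table 1.

**Table 1** Embeddings that treat all pairs. Here $k$ is the doubling dimension, and the snowflake exponent is fixed.

| Method | Data | Rule | Preserved quantity | Coordinates |
|---|---|---|---|---|
| [9] | any doubling metric | norm | snowflake, constant factor | $O(k)$ |
| [15] | any doubling metric | norm | distance, logarithmic loss | $O(k)$ |
| [12] | subset of $\ell_2$ | norm | snowflake, $1+\varepsilon$ | $\tilde O(k/\varepsilon^3)$ |
| [16] | finite subset of $\ell_1$ | median | distance, $1+\varepsilon$ | $O(\varepsilon^{-2}\log\lvert X\rvert)$ |
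| Theorem 1 | bounded doubling metric | second largest | distance, constant factor | $\lfloor3k\rfloor+4$ |
| Theorem 2 | bounded subset of $L_1$ or $\ell_2$ | median | distance, $1+\varepsilon$ | $\tilde O(k/\varepsilon^2)$ |

Our results have three features.

1. Forgiving one miss removes every obstruction other than the doubling condition (Theorem 1). The distortion is independent of the size and the diameter of the data. It comes from a compactness argument and is not explicit.

2. On $L_1$ and Euclidean data, the majority test can be made nearly isometric with a number of lines independent of $|X|$ and of the ambient dimension (Theorem 2). The exponents of $k$ and $1/\varepsilon$ are each optimal (Sect. 4).

3. With more lines, the Euclidean guarantee extends to all queries. This gives exact MIPS with error rate zero, assuming only that the directions of the objects are doubling (Theorem 3).

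The proofs use several known ideas. Separating sets that contain no curves go back to Bing [19]. Lipschitz functions were flattened on sets without rectifiable pieces by Bate [20] and Aliaga et al. [21]. Scale-by-scale perturbation, random partitions and the use of the local lemma follow [9], [10], [22], [23], and the Cauchy median is due to Indyk [16]. The main new step is Lemma 3, which resets the slopes of the hash functions while keeping their discontinuities apart.

## 2. Preliminaries

### 2.1 Notations and Problem Setting

Let $X$ be a bounded metric space. We write $|xy|$ for the distance and $B(x,r)$ for the closed ball in $X$. A set is *$t$-separated* if its distinct points are at distance at least $t$. A *$t$-net* is a maximal $t$-separated set, so every point is at distance less than $t$ from it.

For $\beta\ge2$ and $k\ge1$, we call $X$ *$(\beta,k)$-homogeneous* if, whenever $0<t\le R$, every $t$-separated subset of a ball of radius $R$ has at most $(\beta R/t)^k$ points. This property passes to subsets and makes all nets finite. A space is doubling if and only if it is homogeneous for some $\beta,k$. Doubling dimension at most $k$ implies $(4,k)$-homogeneity.

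For hash functions $h=(h_1,\dots,h_m):X\to\mathbb R^m$, put
$$\#\mathrm{Col}_w(x,y)=\#\{j:|h_j(x)-h_j(y)|\le w\}.$$
Let $M_l(x,y)$ be the $l$th smallest of the numbers $|h_j(x)-h_j(y)|$. Then $\#\mathrm{Col}_w(x,y)\ge l$ if and only if $M_l(x,y)\le w$. We say that $h$ has *distortion $D$ at threshold $l$* if
$$|xy|\le M_l(x,y)\le D|xy|\qquad(x,y\in X).\tag{1}$$
Under (1), for every $w$, the test accepts all pairs within distance $w/D$ and rejects all pairs beyond distance $w$. The *majority test* has $l=\lceil m/2\rceil$, and the *one-miss test* has $l=m-1$.

We use the Lovász local lemma [25] in the following form. Suppose that each of finitely many events has probability at most $p$ and is determined by some members of a family of independent variables. If each event shares variables with at most $\Delta$ events, itself included, and $ep\Delta\le1$, then with positive probability none occurs.

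### 2.2 Brief Review of AdaLSH

Let $\mathcal D\subset\mathbb R^d\setminus\{0\}$ be a finite dataset and $q\neq0$ a query. Write $\tilde o=o/\|o\|$. MIPS asks for an object $o^*\in\mathcal D$ that maximizes
$$I(o)=\langle o,\tilde q\rangle=\|o\|\left(1-\tfrac12\|\tilde o-\tilde q\|^2\right).\tag{2}$$
By (2), reaching a level $I\le\|o\|$ means that $\|\tilde o-\tilde q\|\le\sqrt{2(1-I/\|o\|)}$. AdaLSH groups objects by norm and applies the majority test with windows proportional to this radius. Its hash functions are Gaussian projections, so its guarantee holds with a prescribed probability for each fixed query.

## 3. Error-Free Collision Counting

### 3.1 The Indexing Phase with One Miss

#### 3.1.1 The Overview

Throughout Sect. 3.1, $X$ is bounded and $(\beta,k)$-homogeneous. We call $f:X\to\mathbb R^m$ *$(A,r)$-regular* if, on each ball of radius $r$, all coordinates of $f$ except at most one are $A$-Lipschitz. The exceptional coordinate may depend on the ball.

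The hash functions are built in rounds, from large scales to small ones. Each round first separates the pairs at its own scale, which raises the slopes from $1$ to $A$. It then resets the slopes to $1$ at a smaller scale.

Making the functions constant on small cells would reset the slopes, but all coordinates would then jump at the cell boundaries. We therefore choose boundaries so crooked that a function can follow them with slope $1$. The jumps are placed inside the cells, at a different depth for each coordinate.

#### 3.1.2 Basics

We give the cube $[0,1]^p$ the maximum norm.

**Lemma 1.** *Every continuous function on $[0,1]^p$ is a uniform limit of continuous functions that are not constant along any nonconstant Lipschitz curve.*

*Proof.* For integers $b\ge1$ and $1\le j\le p$, let $\Gamma_{b,j}$ be the compact set of $b$-Lipschitz curves $\gamma:[0,1]\to[0,1]^p$ with $|\gamma_j(1)-\gamma_j(0)|\ge1/b$. By compactness, the continuous functions that are nonconstant along every member of $\Gamma_{b,j}$ form an open set.

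We show that this set is dense. Let $F_0$ be $L$-Lipschitz, and put
$$F(u)=F_0(u)+\psi(u_j),\qquad \psi(t)=L'\operatorname{dist}(t,\theta\mathbb Z),\qquad L'>Lb^2.$$
If $F\circ\gamma$ is constant for some $\gamma\in\Gamma_{b,j}$, then $\psi\circ\gamma_j$ has total variation at most $Lb$. However, $\gamma_j$ traverses an interval of length $1/b$, so this variation is at least $L'/b>Lb$. Hence $F$ belongs to the open set. Letting $\theta\to0$ proves density, since Lipschitz functions are dense.

By Baire's theorem, the intersection of these open sets is dense. Every nonconstant Lipschitz curve has a reparametrized subarc in some $\Gamma_{b,j}$, so the lemma follows. ∎

Given a partition of $X$ into *cells*, the *depth* of a point is its distance to the complement of its cell, or $\infty$ if that complement is empty. A *$\sigma$-chain* is a finite sequence of points with consecutive distances at most $\sigma$. Its *length* is the sum of these distances.

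**Lemma 2.** *For every $K\ge1$ there is $\sigma=\sigma(\beta,k,K)\in(0,1/8]$ with the following property. The space $X$ has a partition into cells of diameter at most $1$ such that every $\sigma$-chain of points of depth at most $\sigma$, whose endpoints are at distance at least $1$, has length at least $K$.*

*Proof.* Let $p=\lceil(16\beta)^k\rceil$. By greedy coloring, split a $1/4$-net into classes $N_1,\dots,N_p$ so that distinct points of one class are more than $4$ apart. Define a $1$-Lipschitz map $\Phi:X\to[0,1]^p$ by $\Phi_i(x)=\min\{1,\operatorname{dist}(x,N_i)\}$. Then
$$1\le|xy|\le2\quad\Longrightarrow\quad\|\Phi(x)-\Phi(y)\|_\infty\ge1/2.\tag{3}$$
Indeed, some $i$ has $\Phi_i(x)<1/4$, and this $i$ has $\Phi_i(y)\ge3/4$.

By Lemma 1, choose functions $F_i$ with $|F_i(u)-u_i|<1/8$ that are not constant along any nonconstant Lipschitz curve. The compact set
$$E=\bigcup_{i=1}^p\{u:F_i(u)=3/8\}$$
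contains no such curve. Otherwise, parametrize the curve by arc length. The preimages of the $p$ level sets are closed and cover the parameter interval, so one of them contains a subinterval, which is a contradiction.

Consequently, there is $\sigma\in(0,1/8]$ such that no polygonal path in the cube of length at most $K$, with endpoints at least $1/2$ apart, stays within $3\sigma$ of $E$. If there were no such $\sigma$, the Arzelà–Ascoli theorem would give a nonconstant $K$-Lipschitz curve in $E$. Note that $\sigma$ depends only on $p$ and $K$.

Let $i(x)$ be the least $i$ with $F_i(\Phi(x))<3/8$. It exists because some $\Phi_i(x)$ is less than $1/4$. Since $\Phi_{i(x)}(x)<1/2$, exactly one point of $N_{i(x)}$ lies within $1/2$ of $x$. Assign $x$ to that point. The resulting cells have diameter at most $1$.

If $x$ has depth at most $\sigma$, some $y$ in another cell has $|xy|\le2\sigma$. The spacing within classes forces $i(x)\ne i(y)$. For the smaller of these two indices, $F_i-3/8$ is negative at one of $\Phi(x),\Phi(y)$ and nonnegative at the other. Thus $\Phi(x)$ is within $2\sigma$ of $E$.

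Finally, take a chain as in the statement and stop it when it first reaches distance at least $1$ from its start. Join the images of its points by segments. This path stays within $3\sigma$ of $E$, and by (3) its endpoints are at least $1/2$ apart. Its length therefore exceeds $K$, and so does the length of the chain. ∎

#### 3.1.3 Fundamental Operations

**Lemma 3 (reset).** *For every $A\ge1$ there is $\eta=\eta(\beta,k,m,A)\in(0,1/2]$ with the following property. If $g:X\to\mathbb R^m$ is $(A,4\rho)$-regular, then there is a $(1,\eta\rho)$-regular map $f$ such that, for all $x$ and $j$,*
$$|f_j(x)-g_j(x')|\le A\rho\quad\text{for some }x'\in B(x,\rho).\tag{4}$$

*Proof.* Rescale distances and values so that $\rho=1$. Take the partition of Lemma 2 with $K=2A$, and choose a point $x_Q$ in each cell $Q$. Call $Q$ *$j$-smooth* if $g_j$ is $A$-Lipschitz on $B(z,2)$ for every $z\in Q$. Let $Z_j$ be the set of points of depth at most $\sigma$ in $j$-smooth cells. For $x\in Z_j$, define
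$$G_j(x)=\inf\Big\{g_j(x_s)+\sum_{i=1}^{s}|x_{i-1}x_i|\Big\},$$
where the infimum is over all $\sigma$-chains $x=x_0,\dots,x_s$ in $Z_j$ with $s\ge0$. We claim that
$$g_j(x)-A\le G_j(x)\le g_j(x).\tag{5}$$

The upper bound comes from $s=0$. For the lower bound, cut a chain into consecutive pieces, ending each piece when it first reaches distance at least $1$ from its own start. The endpoints of a complete piece are at most $2$ apart, so $g_j$ changes by at most $2A$ between them. By Lemma 2, the length of that piece is at least $2A$. On the last, incomplete piece, $g_j$ changes by at most $A$. This proves (5).

Prepending one step to a chain also gives
$$|G_j(x)-G_j(y)|\le|xy|\qquad(x,y\in Z_j,\ |xy|\le\sigma).\tag{6}$$

Put $t_j=j\sigma/m$ and $\eta=\sigma/(3m)$. For $x\in Q$, define
$$f_j(x)=\begin{cases}G_j(x)&\text{if $Q$ is $j$-smooth and $x$ has depth at most $t_j$},\\ g_j(x_Q)&\text{otherwise}.\end{cases}$$
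Then (4) holds with $x'=x$ or $x'=x_Q$. It remains to check regularity on a ball $B=B(x,\eta)$.

*Case 1: $B$ lies in one cell.* The depth varies by at most $2\eta<\sigma/m$ on $B$. Hence, for all but at most one $j$, the same line of the definition applies throughout $B$. For those $j$, the function $f_j$ is constant on $B$ or is $1$-Lipschitz there by (6).

*Case 2: $B$ meets two or more cells.* Every point of $B$ then has depth at most $2\eta<t_1$. For all but at most one $j$, the function $g_j$ is $A$-Lipschitz on $B(x,4)$. For those $j$, every cell meeting $B$ is $j$-smooth. Thus $f_j=G_j$ on $B$, and (6) applies. ∎

From now on, let $A=1+2(2\beta)^k$, $l_0=\lfloor3k\rfloor+3$ and $m>l_0$. Let $\eta$ be given by Lemma 3.

**Lemma 4 (separation).** *There is $\tau=\tau(\beta,k,m)\in(0,1/4]$ with the following property. Let $f$ be $(1,r)$-regular and let $U$ be a $\tau r$-net. Then there is an $(A,r)$-regular map $g$ with $|g_j-f_j|\le Ar$ for all $j$, such that for all $u,v\in U$ with $3r<|uv|\le5r/(\eta\tau)$,*
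$$\#\{j:|g_j(u)-g_j(v)|\le15A\tau r\}\le l_0-3.\tag{7}$$

*Proof.* Let $N$ be an $r$-net. For $z\in N$, put $\varphi_z(x)=\min\{1,\max\{0,2-|xz|/r\}\}$. Define
$$g=f+\sum_{z\in N}\xi_z\varphi_z,$$
where the $\xi_z$ are independent and uniform in $[0,r]^m$. At most $(2\beta)^k$ terms are nonzero at any point. Each coordinate of the sum is therefore bounded by $Ar$ and is $2(2\beta)^k$-Lipschitz, so $g$ is $(A,r)$-regular.

Fix $u,v$ as in the statement. Some $z\in N$ is within $r$ of $u$, and then $\varphi_z(u)=1$ and $\varphi_z(v)=0$. Given all other variables, $g(u)-g(v)$ is uniform in a cube of side $r$. Hence (7) fails with probability at most $2^m(30A\tau)^{l_0-2}$.

Another pair can involve the same variables only if one of its points is within $4r$ of $u$ or $v$. The number of such unordered pairs is at most
$$2\left(\frac{4\beta}{\tau}\right)^k\left(\frac{5\beta}{\eta\tau^2}\right)^k.$$
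Since $l_0-2>3k$ and $\eta$ does not depend on $\tau$, the local lemma applies when $\tau$ is small enough. ∎

#### 3.1.4 Indexing Process

Choose $r_0>0$ with $r_0\ge2\operatorname{diam}X$, and put $\rho_n=\tau r_n$ and $r_{n+1}=\eta\rho_n$. Start with $f^0=0$. Round $n=0,1,\dots$ has two steps.

1. Apply Lemma 4 to the $(1,r_n)$-regular map $f^n$ and a $\rho_n$-net $U_n$. This gives an $(A,r_n)$-regular map $g^n$.
2. Since $4\rho_n\le r_n$, apply Lemma 3 to $g^n$ with $\rho=\rho_n$. This gives a $(1,r_{n+1})$-regular map $f^{n+1}$.

Fix $x$, $j$ and $n'>n$. Tracing the rounds backward by (4), we find a point $x'$ with $|xx'|\le\sum_{i\ge n}\rho_i\le2\rho_n$ and
$$|f^{n'}_j(x)-g^n_j(x')|\le A\sum_{i\ge n}\rho_i+A\sum_{i>n}r_i\le3A\rho_n.$$
Since $g^0$ is bounded, $h_j(x)=\limsup_{n'}f_j^{n'}(x)$ is finite. Moreover, for all $x,j,n$,
$$|h_j(x)-g_j^n(x')|\le4A\rho_n\quad\text{for some }x'\in B(x,2\rho_n).\tag{8}$$

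#### 3.1.5 Performance Analysis

**Theorem 1.** *Let $X$ be a bounded $(\beta,k)$-homogeneous metric space, let $l_0=\lfloor3k\rfloor+3$, and let $m>l_0$. There are $D=D(\beta,k,m)$ and $h:X\to\mathbb R^m$ such that*
$$|xy|\le M_{l_0}(x,y)\le M_{m-1}(x,y)\le D|xy|\qquad(x,y\in X).$$
*In particular, $\lfloor3k\rfloor+4$ lines suffice for the one-miss test, and $2\lfloor3k\rfloor+5$ lines suffice for the majority test.*

*Proof.* Take the map $h$ constructed above, and let $x\ne y$.

For the upper bound, choose $n\ge0$ with $r_{n+1}/2<|xy|\le r_n/2$. The points $x',y'$ supplied by (8) lie in $B(x,r_n)$. Hence all but at most one $j$ satisfy
$$|h_j(x)-h_j(y)|\le2Ar_n+8A\rho_n\le4Ar_n\le\frac{8A}{\eta\tau}|xy|.$$

For the lower bound, choose $n\ge1$ with $4r_n<|xy|\le4r_{n-1}$. Take $u,v\in U_n$ within $\rho_n$ of $x,y$, respectively. Then $3r_n<|uv|\le5r_n/(\eta\tau)$. Discard the indices counted in (7), together with the exceptional coordinates of $g^n$ on $B(u,r_n)$ and $B(v,r_n)$. At most $l_0-1$ indices are discarded.

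For every other $j$, (8) and the Lipschitz bound give
$$|h_j(x)-g_j^n(u)|\le7A\rho_n,\qquad|h_j(y)-g_j^n(v)|\le7A\rho_n.$$
Therefore
$$|h_j(x)-h_j(y)|>A\rho_n\ge\frac{A\eta\tau^2}{4}|xy|.$$
Rescaling $h$ proves the theorem with $D=32/(\eta^2\tau^3)$. ∎

### 3.2 The Indexing Phase with High Precision

We now aim at distortion $1+\varepsilon$ for subsets of $L_1$. We split a Cauchy projection according to the sizes of its jumps, and resample each part independently in distant regions. Each pair then depends essentially on a bounded amount of nearby randomness, so the local lemma can replace the union bound.

#### 3.2.1 Basics

Let $X\subset L_1$ be finite and $(\beta,k)$-homogeneous, scaled so that $\operatorname{diam}X<1/2$. For $0<\varepsilon\le1$, put
$$\alpha=\varepsilon/10,\qquad\Lambda=(\beta k/\varepsilon)^{C_0},\qquad s_i=\Lambda^i\quad(i\in\mathbb Z),$$
where $C_0$ is a sufficiently large absolute constant.

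*Random centers.* Let $N_i$ be an $(s_i/2)$-net, chosen to be the same singleton for all $i\ge0$. Put $\lambda=2\ln((4\beta)^k\Lambda)$. Give each $z\in N_i$ the radius
$$R_{i,z}=\min\{s_i,\ s_i/2+E_{i,z}\},$$
where the $E_{i,z}$ are independent exponential variables of rate $\lambda/s_i$. Fix an order on $X$, and let $\pi_i(x)$ be the first $z\in N_i$ with $|xz|\le R_{i,z}$. Then
$$P\big(\pi_i\text{ is not constant on }B(x,4s_{i-1})\big)\le9\lambda/\Lambda.\tag{9}$$

To see this, put $t=4s_{i-1}$. Only the at most $(4\beta)^k$ centers in $B(x,2s_i)$ matter. The probability that one of their radii is truncated is at most $(4\beta)^ke^{-\lambda/2}=1/\Lambda$. Using untruncated radii, consider the first of these centers $z$ whose radius is at least $|xz|-t$. By the memoryless property, its radius is at least $|xz|+t$ with probability at least $e^{-2\lambda t/s_i}\ge1-8\lambda/\Lambda$. In that case it captures the whole ball, which proves (9).

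For all sufficiently negative $i$, the map $\pi_i$ is the identity. Let $c_i$ be the identity for those $i$, and define $c_i=\pi_i\circ c_{i-1}$ from there on. Then $|x\,c_i(x)|\le2s_i$. Points with the same $c_i$ have the same $c_{i'}$ for all $i'\ge i$.

*Random jumps.* There are weights $\mu_S\ge0$, indexed by the subsets $S\subset X$, such that $|xy|=\sum_S\mu_S|1_S(x)-1_S(y)|$ [26].

For $a\ge0$, let $V_i(a)$ be the sum of the points of a Poisson process with intensity $a\,dt/(\pi t^2)$ on $\{s_i\le|t|<s_{i+1}\}$. These variables are symmetric. If they are independent for different $i$, then
$$P\big(V_i(a)\ne0\text{ for some }i\ge n\big)\le\frac a{s_n},\qquad\sum_{i\le n}\mathbb E\,V_i(a)^2\le a\,s_{n+1}.\tag{10}$$
Also, $\sum_iV_i(a)$ is distributed as $aZ$ with $Z$ standard Cauchy, because $\int_{\mathbb R}(1-\cos\theta t)\,dt/(\pi t^2)=|\theta|$.

Put $Y_i(x)=\sum_S\zeta_S1_S(x)$, where the $\zeta_S$ are independent and distributed as $V_i(\mu_S)$. Then $Y_i(x)-Y_i(y)$ is distributed as $V_i(|xy|)$.

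#### 3.2.2 Indexing Process

For every $i$ and every $z\in N_{i+4}$, take a copy $Y_{i,z}$ of $Y_i$. All copies are independent of each other and of the radii. Let $T_i(x)$ be the number
$$Y_{i,z}(c_{i-1}(x))-Y_{i,z}(z),\qquad z=c_{i+4}(x),\tag{11}$$
clipped to the interval $[-s_{i+3},s_{i+3}]$. One random hash function is
$$H(x)=\sum_iT_i(x).$$
The terms vanish for $i\ge1$ and for all sufficiently negative $i$, so $|H|\le2\Lambda^3$.

#### 3.2.3 Performance Analysis

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $X$ be a bounded $(\beta,k)$-homogeneous subset of $L_1$ or of Hilbert space, and let $0<\varepsilon\le1$. If*
$$m\ge C\varepsilon^{-2}k\log(\beta k/\varepsilon),$$
*then some $h:X\to\mathbb R^m$ has distortion $1+\varepsilon$ for the majority test.*

*Proof.* Suppose first that $X$ is finite. Finite Euclidean sets embed isometrically in $L_1$ [26], so the construction above applies in both cases.

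*Step 1: Reduction to net points.* A *triple* $(n,u,v)$ consists of an integer $n$ and points $u,v\in N_{n-5}$ with $s_n/2\le|uv|\le2s_{n+1}$. There are finitely many triples. Fix one, and let $\mathcal G$ be the event that

- $\pi_{n-4}$ is constant on $B(u,3s_{n-5})$ and on $B(v,3s_{n-5})$, and
- $\pi_{n+2}$ is constant on $B(u,4s_{n+1})$.

By (9), $P(\mathcal G)\ge1-27\lambda/\Lambda$. Put
$$W=\sum_{i=n-3}^{n+2}\big(T_i(u)-T_i(v)\big).$$

Assume $\mathcal G$, and let $x\in B(u,s_{n-5})$ and $y\in B(v,s_{n-5})$. Then $c_{n-4}(x)=\pi_{n-4}(u)=c_{n-4}(u)$, so $T_i(x)=T_i(u)$ for $i\ge n-3$. The same holds for $y$ and $v$. Also $c_{n+2}(u)=c_{n+2}(v)$, so $T_i(u)=T_i(v)$ for $i\ge n+3$. The terms with $i\le n-4$ are bounded by clipping. Hence
$$|H(x)-H(y)-W|\le4s_{n-1}.\tag{12}$$

*Step 2: The distribution of $W$.* Condition on radii for which $\mathcal G$ holds. By (10), the second moment of (11) is at most $4s_{i+4}s_{i+1}=4s_{i+3}^2/\Lambda$. Each term is therefore clipped with probability at most $4/\Lambda$. Moreover, $T_{n-3}(u)$ and $T_{n-3}(v)$ have second moments at most $4s_n^2/\Lambda$.

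For $n-2\le i\le n+2$, the points $u$ and $v$ use the same center $z_i$ in (11). By (10), replacing $c_{i-1}(u)$ by $u$ changes the value of $Y_{i,z_i}$ with probability at most $2/\Lambda$, and likewise for $v$. Thus, with probability $1-O(1/\Lambda)$, all five of these indices satisfy
$$T_i(u)-T_i(v)=Y_{i,z_i}(u)-Y_{i,z_i}(v).$$

The right-hand sides are independent and distributed as $V_i(|uv|)$. Complete them with fresh independent variables $V_i(|uv|)$ for all other $i$, and write the total as $|uv|Z$. By (10), the added terms with $i\ge n+3$ all vanish except with probability $2/\Lambda^2$. The sum of those with $i\le n-3$ has second moment at most $2s_n^2/\Lambda$. Chebyshev's inequality now gives
$$P\Big(\big|W-|uv|Z\big|>\Lambda^{-1/3}s_n\Big)=O(\Lambda^{-1/3}).$$

Since $P(|Z|\le t)=\frac2\pi\arctan t$, each of the events $|Z|\le1+\alpha$ and $|Z|\ge1-\alpha$ has probability at least $1/2+\alpha/6$. Remove the conditioning. If $C_0$ is large enough, each of
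$$\mathcal G^+=\mathcal G\cap\{|W|\le(1+2\alpha)|uv|\},\qquad\mathcal G^-=\mathcal G\cap\{|W|\ge(1-2\alpha)|uv|\}$$
has probability at least $1/2+\alpha/12$.

*Step 3: All triples at once.* Let $h_1,\dots,h_m$ be independent copies of $H$. Call a triple *bad* if $\mathcal G^+$ or $\mathcal G^-$ holds in at most $m/2$ copies. By Hoeffding's inequality, this has probability at most $2e^{-m\alpha^2/72}$.

On $\mathcal G$, the values $c_{n-4}(u)$ and $c_{n-4}(v)$ equal $\pi_{n-4}(u)$ and $\pi_{n-4}(v)$, so they do not depend on lower levels. Hence $\mathcal G^\pm$ are determined by the variables $R_{i,z}$ and $Y_{i,z}$ with $n-4\le i\le n+6$ and $z\in B(u,4s_{n+6})$.

A triple $(n',u',v')$ can share these variables only if $|n-n'|\le10$ and $u',v'\in B(u,10s_{n+16})$. There are at most $21(20\beta\Lambda^{31})^{2k}$ such triples. If $C$ is large enough, the local lemma gives an outcome with no bad triple.

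Given $x\ne y$, choose $n$ with $s_n\le|xy|<s_{n+1}$, and choose $u,v\in N_{n-5}$ within $s_{n-5}/2$ of $x,y$. Then $(n,u,v)$ is a triple. By (12), more than half of the differences $|h_j(x)-h_j(y)|$ are at most $(1+3\alpha)|xy|$, and more than half are at least $(1-3\alpha)|xy|$. Dividing $h$ by $1-3\alpha$ gives distortion at most $1+\varepsilon$.

*Step 4: Infinite sets.* Scale $X$ to diameter less than $1/2$. Every finite subset has a solution with values in $[-4\Lambda^3,4\Lambda^3]^m$. Each condition (1) is closed in the product topology, so Tychonoff's theorem gives a solution on all of $X$. ∎

### 3.3 The Query Phase

#### 3.3.1 Basics

The direction of a query need not lie near the directions of the data. We therefore need a guarantee for all queries, as in terminal embeddings [24]. We obtain it by adding representatives of the queries to the data. They are counted by the classical perceptron argument.

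**Lemma 5.** *Let $X$ be a finite $(\beta,k)$-homogeneous set of unit vectors in $\mathbb R^d$, and let $0<\varepsilon\le1$. There are $m=O(\varepsilon^{-4}k\log(\beta k/\varepsilon))$ hash functions on the unit sphere such that, for every unit vector $q$ and every $x\in X$,*
$$|qx|\le M_{\lceil m/2\rceil}(q,x)\le(1+\varepsilon)|qx|.$$

*Proof.* Put $\alpha=\varepsilon/400$ and $\delta(q)=\operatorname{dist}(q,X)$. The *level* of a unit vector $q\notin X$ is the power of two $t$ with $t/2<\delta(q)\le t$. Its *anchor* is a point $z$ of a fixed $t$-net of $X$ with $|qz|\le2t$.

For each pair $(t,z)$, fix an $\alpha t$-net $V$ of $X\cap B(z,t/\alpha)$, so that $|V|\le(\beta/\alpha^2)^k$. Put $e_v=(v-z)/\|v-z\|$ for $v\in V\setminus\{z\}$.

Start with $a=0$. While some $v$ has $|\langle q-z-a,e_v\rangle|>\alpha t$, add $\pm\alpha te_v$ to $a$, using the sign of that inner product. Each step lowers $\|q-z-a\|^2$ by more than $\alpha^2t^2$, so there are at most $4/\alpha^2$ steps.

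Let the *type* of $q$ consist of $t$, $z$, the final $a$, and $\lfloor|qz|^2/(\alpha t^2)\rfloor$. Each pair $(t,z)$ has at most
$$J=\big(2(\beta/\alpha^2)^k+1\big)^{4/\alpha^2}(4/\alpha+1)$$
types. Form $X'$ by adding to $X$ one unit vector of each type that occurs. Let $q'$ be the representative of $q$, with $q'=q$ for $q\in X$.

*Accuracy.* Let $q\notin X$ and $v\in V$. We have $t<2|qv|$ and $|vz|\le5|qv|$. Expanding squared distances around $z$ gives
$$\big||qv|^2-|q'v|^2\big|\le\alpha t^2+4\alpha t|vz|\le44\alpha|qv|^2.$$
Every $x\in X\cap B(z,t/\alpha)$ is within $\alpha t\le2\alpha|qx|$ of $V$. Therefore
$$\big||qx|-|q'x|\big|\le50\alpha|qx|=\frac\varepsilon8|qx|.\tag{13}$$
For the other $x\in X$, (13) follows from $|qq'|\le4t$ and $|qx|\ge t/(2\alpha)$.

*Homogeneity.* Consider an $s$-separated subset of a ball of radius $R\ge s$ in $X'$. Move its points with $\delta\le s/4$ to their nearest points in $X$. The result is $(s/2)$-separated and has diameter at most $3R$, so there are at most $(6\beta R/s)^k$ such points.

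The remaining points have levels $t>s/4$. At level $t$, their anchors are $t$-separated and have diameter at most $2R+4t$. Hence there are at most $J(\beta(2R/t+4))^k$ points of that level.

Summing over $s/4<t\le8R$ gives at most $2J(136\beta R/s)^k$ points. At most two levels exceed $8R$, because $\delta$ varies by at most $2R$ on the ball. Each of these contributes at most $J(5\beta)^k$ points. Thus $X'$ is $(\beta',k)$-homogeneous with
$$\beta'=136\beta(5J)^{1/k},\qquad\log\beta'=O\big(\varepsilon^{-2}\log(\beta/\varepsilon)\big).$$

Apply Theorem 2 to $X'$ with accuracy $\varepsilon/4$, set $h(q)=h(q')$, and divide $h$ by $1-\varepsilon/8$. The lemma follows from (13). ∎

#### 3.3.2 Searching Process

We index the directions of $\mathcal D$ by Lemma 5. For a query $q$, we lower a level $I$ from the largest norm in $\mathcal D$. An object with $\|o\|\ge I$ is tested with the window
$$w=(1+\varepsilon)\sqrt{2(1-I/\|o\|)}.$$
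It first passes the majority test when $I$ reaches
$$U(o)=\|o\|\left(1-\frac{M_{\lceil m/2\rceil}(\tilde q,\tilde o)^2}{2(1+\varepsilon)^2}\right).$$
At that moment we *verify* it by computing $I(o)$. Objects are thus verified in descending order of $U$. We stop when no object remains or the next value of $U$ is less than the best inner product found, and we return the best verified object.

#### 3.3.3 Performance Analysis

**Theorem 3.** *Let $\mathcal D\subset\mathbb R^d\setminus\{0\}$ be a finite dataset whose set of directions is $(\beta,k)$-homogeneous, and let $0<\varepsilon\le1$. With $O(\varepsilon^{-4}k\log(\beta k/\varepsilon))$ hash functions, the search returns an exact MIP object for every $q\ne0$. Every verified object satisfies $\|o\|\ge I(o^*)$ and*
$$I(o)\ge I(o^*)-3\varepsilon\big(\|o\|-I(o^*)\big).$$

*Proof.* By (2) and Lemma 5, $I(o)\le U(o)\le\|o\|$ for every object. Since $U(o^*)\ge I(o^*)$, the search cannot stop before verifying $o^*$.

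An object with $U(o)<I(o^*)$ comes after $o^*$ and is therefore not verified. Hence a verified object has $\|o\|\ge U(o)\ge I(o^*)$. The lower bound in Lemma 5 then gives
$$\|o\|-I(o)\le(1+\varepsilon)^2\big(\|o\|-U(o)\big)\le(1+3\varepsilon)\big(\|o\|-I(o^*)\big),$$
which is the stated inequality. ∎

Theorem 3 controls the number of lines and the set of verified objects. It does not bound the cost of counting collisions or of hashing the query. As constructed, the latter involves a nearest neighbor computation among the directions.

## 4. Evaluation by Lower Bounds

### 4.1 The Doubling Condition and the Dependence on $k$

**Proposition 1.** *If $h:X\to\mathbb R^m$ has distortion $D$ at threshold $l$, then $X$ is $(3mD,l)$-homogeneous.*

*Proof.* Consider a $t$-separated subset of $B(x,R)$ with $R\ge t$. Cover $[-DR,DR]$ by at most $3DR/t$ half-open intervals of length $t$. For each point $y$ of the subset, record $l$ indices with $|h_j(y)-h_j(x)|\le DR$, together with the intervals containing these differences. Two points with the same record would have $M_l<t$, contrary to (1). The number of records is at most $\binom ml(3DR/t)^l\le(3mDR/t)^l$. ∎

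Together with Theorem 1, this answers the question of Sect. 1.

**Corollary 1.** *For a bounded metric space, the following are equivalent: (a) it is doubling; (b) some collision test has finite distortion on it; (c) some majority test does; (d) some one-miss test does.*

For an integer $k$, the cube $[0,1]^k$ is not $(\beta,l)$-homogeneous for any $l<k$. It therefore needs $m\ge l\ge k$. Thus the number of lines in Theorem 1 is optimal up to a constant factor, and the exponent of $k$ in Theorem 2 is optimal.

### 4.2 The Dependence on $\varepsilon$

**Proposition 2.** *For $0<\varepsilon\le1/5$, there is a set of $O(\varepsilon^{-2})$ Euclidean unit vectors on which distortion $1+\varepsilon$ requires $m=\Omega(\varepsilon^{-2})$ for the majority test.*

*Proof.* Put $s=\lfloor1/(9\varepsilon^2)\rfloor\ge2$ and $b=s^2$. For each sequence $S_1,\dots,S_b$ of $s$-element subsets of $\{1,\dots,b\}$, take the basis vectors $e_1,\dots,e_b$ and the vectors $y_a=s^{-1/2}\sum_{i\in S_a}e_i$. These configurations were used by Larsen and Nelson [27].

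The squared distance from $e_i$ to $y_a$ is $2-2/\sqrt s$ if $i\in S_a$, and $2$ otherwise. Since $(1+\varepsilon)^2(1-1/\sqrt s)<1$, the test with $w=(1+\varepsilon)\sqrt{2-2/\sqrt s}$ recovers the sequence.

The collisions on line $j$ are determined by the order of the $4b$ endpoints of the intervals $[h_j(x),h_j(x)+w]$, with left endpoints first in case of ties. Suppose that at most $m$ lines suffice for every sequence. Then
$$(4b)^{4bm}\ge\sum_{i=1}^m\big((4b)!\big)^i\ge\binom bs^b\ge s^{sb}.$$
Since $4b\le s^4$, this gives $m\ge s/16$. ∎

These sets are $(2,k)$-homogeneous with $k=O(\log(1/\varepsilon))$. Hence the exponent $2$ in Theorem 2 cannot be lowered. We do not prove that the product $k/\varepsilon^2$ is necessary.

### 4.3 The Comparison with Simpler Tests

(1) *One miss cannot be reduced to none.* At threshold $m$, condition (1) describes a bi-Lipschitz embedding into $\ell_\infty^m$. A ball of the Heisenberg group is doubling and has no such embedding for any $m$ [4], [5]. By [7], the same is true of a compact doubling subset of Hilbert space. Theorem 1 applies to both spaces, and Theorem 2 applies to the second.

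(2) *Linear hash functions are not enough* (compare [17]). Let $v_1,v_2,\dots$ be dense in the unit sphere of $\mathbb R^d$, and let $X=\{0\}\cup\{4^{-i}v_i:i\ge1\}$. The map $x\mapsto\|x\|$ embeds $X$ in the line with distortion at most $5/3$, so $X$ is doubling with an absolute constant. If $l<d$, any $l$ linear functions vanish on a common unit vector $v$. Along a subsequence $v_i\to v$, we then have $4^iM_l(0,4^{-i}v_i)\to0$. Thus linear hash functions need at least $d$ lines on this set.

## 5. Conclusion

We have shown that error-free collision counting with proportional windows is possible on a bounded metric space exactly when the space is doubling. It needs only $O(k)$ lines and one forgiven miss. On bounded $L_1$ and Euclidean data, the majority test attains distortion $1+\varepsilon$ with $\tilde O(k/\varepsilon^2)$ lines. When the directions of a dataset have doubling dimension $k$, $\tilde O(k/\varepsilon^4)$ lines support exact MIPS for all queries.

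Three questions remain open. The first is the best distortion of the one-miss test. The second is whether $\varepsilon^{-4}$ can be replaced by $\varepsilon^{-2}$ for arbitrary queries. The third is whether such hash functions can be evaluated fast enough for practical search.
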